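# One Epoch Without Replacement Suffices for Discrete Local Search in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bilevel problems attach a decision to each of $n$ training examples: whether to keep it, how to label it, or how to perturb it. We determine the cost of making these decisions locally optimal for *every* example, so that changing any one of them and retraining lowers the validation loss by at most about $\epsilon/n$. The decision sets are arbitrary and are accessed through best responses. Once $n\gtrsim\epsilon^{-1}\log(1/\epsilon)$, one without-replacement epoch and $\tilde O(\epsilon^{-3})$ further example visits suffice, in any dimension. Over all $n$ and $\epsilon$, the randomized oracle complexity is $\tilde\Theta(n+\min\{n,\epsilon^{-1}\}\epsilon^{-2})$ and the deterministic complexity is $\Theta(n\epsilon^{-2})$. Any method based on independent sampling needs $(1-o(1))n\ln n$ draws. The main tool is a switching rule that pays for each switch with a decrease of the objective, yet whose state after $e$ epochs can be recovered from $O(\log e)$ of them. With it, about $\epsilon^{-2}$ epochs of local search can be simulated without running them.

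## 1 Introduction

Bilevel optimization models learning tasks in which training depends on choices that are judged on validation data. In data cleaning, label correction and data poisoning, one such choice is made for each training example. These tasks have the form

$$\min_{x\in\mathbb R^p,\ a_j\in\mathcal A_j}\ h(x,\mathbf a):=\frac1m\sum_{i=1}^m f_i\big(x,y(x,\mathbf a)\big)\quad\text{s.t.}\quad y(x,\mathbf a)=\arg\min_{y\in\mathbb R^d}\frac1n\sum_{j=1}^n g_j(x,y;a_j).\tag{1}$$

Here $x$ is a shared hyper-parameter and $\mathbf a=(a_1,\dots,a_n)$ is a *profile* of decisions. The sets $\mathcal A_j$ may be discrete, nonconvex or infinite. If they are singletons, (1) is the usual finite-sum bilevel problem.

Li and Huang [17] asked whether bilevel problems can be solved faster by abandoning independent sampling. Their algorithm WiOR-BO passes over shuffled data, and they test it on data cleaning. On that task, however, their bound and the variance-reduced bounds [8, 9] guarantee nothing better than order $\epsilon^{-2}$ epochs (Appendix B). These bounds also concern real weights and an average over the examples. They do not provide a subset of the data in which each individual decision is justified.

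One decision affects $h$ by $O(1/n)$. The natural discrete goal is therefore a profile that no single change improves by more than $\epsilon/n$. Local search finds one, but each change moves the model and may invalidate earlier decisions, so the data must be revisited. This leads to the question: *how many epochs does it take to make the decision of every example locally optimal?*

For large datasets the answer is one. Table 1 summarizes the results.

**Table 1. Oracle calls for per-example variables, with $m\le n$.** The first two rows specialize known bounds to data cleaning.

| Method | Decisions | Guarantee | Oracle calls |
|---|---|---|---|
| Hyper-gradient descent [15] | real weights | root mean square | $\tilde O(n\epsilon^{-2})$ |
| WiOR-BO [17], SRBA [9] | real weights | root mean square | bounds no better than $n\epsilon^{-2}$ |
| Best deterministic (Corollary 4.8) | arbitrary | every example | $\Theta(n\epsilon^{-2})$ |
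| **Best randomized (Corollary 4.8)** | arbitrary | every example | $\tilde\Theta(n+\min\{n,\epsilon^{-1}\}\epsilon^{-2})$ |
| **Proposition 4.6** | keep or drop | every example | $n+\tilde O(\epsilon^{-3})$ |

The **contributions** are as follows.

1. We give an algorithm, **VE-BO**, that returns discrete decisions that are $\epsilon$-optimal for every example, together with an $\epsilon$-stationary $x$. It uses one epoch and $\tilde O(\epsilon^{-3})$ further visits.
2. We prove lower bounds that match up to logarithms for all $n$ and all small $\epsilon$. They show that the $\sqrt n\,\epsilon^{-2}$ rate of ordinary finite-sum bilevel optimization is unattainable here. They also show that no deterministic example order, however adaptive, improves on order $\epsilon^{-2}$ epochs.
3. We apply the result to data cleaning, to sums of pointwise minima, and to pure equilibria of aggregative potential games.

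**Notations.** $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C,C_0,C_1,\dots$ and those in $O(\cdot)$ depend only on the parameters $L,\mu,\Delta,R$ of Section 4. The tilde hides powers of $\log(1/\epsilon)$ only.

## 2 Related Works

**Bilevel optimization.** Single-loop methods update the model, a linear-system variable and the hyper-parameter together [8, 17], and we use the same three directions. Variance reduction gives the rates $\tilde O(\epsilon^{-3})$ [25] and $O(\sqrt{n+m}\,\epsilon^{-2})$ [9]. Data cleaning with per-example weights appears in [11], and its dynamics are studied in [14]. Our scores are the influence functions of [16].

**Per-example and aggregative decisions.** The closest rate is that of Agarwal, Bullins and Singh [1]. In reinforcement learning, they reach a functional Frank–Wolfe gap of $\epsilon$ with $\tilde O(\epsilon^{-3})$ samples. That gap is an average, and the direct conversion to a guarantee for every example would cost $\epsilon^{-6}$ (Appendix B). Bonnans et al. [5] treat arbitrary decision sets with a convex function of the aggregate. Approximate equilibria of large games are studied in [12, 18]. The potential argument for best-response dynamics is classical [20].

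**Techniques.** Simulating a greedy algorithm on demand comes from sublinear and local computation [13, 21, 23]. Estimating gradient differences along a binary tree appears in [4, 7] and builds on recursive variance reduction [10]. Proposition 4.6 uses herding [19, 24] in random order, in the spirit of [2]. The lower bound uses randomly rotated chains [3, 6]. To our knowledge, the switching rule of Section 3.1 and the resulting complexity bounds are new.

## 3 Virtual Epochs in Bilevel Optimization

A *mixed* profile $w$ gives each example a finitely supported distribution $w_j$ on $\mathcal A_j$. The inner losses are averaged accordingly. A profile is *pure* if every $w_j$ is a point mass. Let $\operatorname{dist}(w,w')$ be the mean over $j$ of the total variation distance between $w_j$ and $w'_j$. For pure profiles, this is the fraction of examples on which they differ.

Write $f$ and $g$ for the two averages in (1). Let $z(x,w)=(x,y(x,w),u(x,w))$, where $u(x,w)=(\nabla_{yy}g)^{-1}\nabla_y f$ is evaluated at $(x,y(x,w))$. For any $z=(x,y,u)$, define the *score* and the *regret* of a decision by

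$$s_j(z;a)=-\langle u,\nabla_y g_j(x,y;a)\rangle,\qquad r_j(z;a)=s_j(z;a)-\min_{b\in\mathcal A_j}s_j(z;b).\tag{2}$$

**Definition 3.1.** The pair $(x,w)$ is *$\epsilon$-stable* if $\|\nabla_xh(x,w)\|\le\epsilon$ and $r_j(z(x,w);a)\le\epsilon$ for every $j$ and every $a$ in the support of $w_j$.

Suppose that $(x,\mathbf a)$ is $\epsilon$-stable and that $\mathbf a'$ changes any $k$ decisions. Proposition A.1(c) gives

$$h(x,\mathbf a')\ \ge\ h(x,\mathbf a)-\epsilon k/n-C_0k^2/n^2.\tag{3}$$

Conversely, correcting a decision of regret $r$ lowers $h$ by at least $r/n-C_0/n^2$. For $n\gg1/\epsilon$, the condition on regrets is thus approximate local optimality under exact retraining.

Pure stable profiles need not exist when $n<1/(2\epsilon)$. An example is $\mathcal A_j=\{0,1\}$, $g_j=\frac12(y-a)^2$, and $f=\frac12(y-\frac1{2n})^2$ on $[0,1]$. Our algorithms use mixed outputs only when $n=O(1/\epsilon)$.

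**Oracle.** A validation call returns $\nabla f_i(x,y)$. A training call takes $(j,z)$ and returns a minimizer of $s_j(z;\cdot)$, with ties broken by a fixed rule. It also returns $\nabla_yg_j$, $\nabla_{yy}g_j\,u$ and $\nabla_{xy}g_j\,u$ for this minimizer and for any requested decisions of example $j$ that are already known. VE-BO requests at most two. A *visit* loads one training example and makes calls to it.

The update directions are

$$D_{ij}(z;a)=\big(\nabla_xf_i-\nabla_{xy}g_j\,u,\ \ \nabla_yg_j,\ \ \nabla_{yy}g_j\,u-\nabla_yf_i\big).$$

Their average over $i$, $j$ and $a\sim w_j$ is denoted by $D(z;w)=(D^x,D^y,D^u)$.

### 3.1 A Switching Rule with a Short History

We want to run many epochs of local search without storing the decisions. A decision will be reconstructed only when its example is sampled.

The two obvious rules both fail. Always taking the best response is easy to reconstruct, but it can switch often for no gain, and switches make the directions expensive to estimate. Switching only when the gain is at least $\lambda$ limits the switches, but the current decision then depends on the entire history. The following rule has both of the properties we need.

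For an integer $e\ge1$, let its *level* $\ell(e)$ be the largest $\ell$ such that $2^\ell$ divides $e$. Its *parent* is $e^-=e-2^{\ell(e)}$. Fix $\lambda>0$ and an integer $H$, and put

$$\theta_\ell=2(H-\ell)\lambda.$$

An example starts at a decision $a^0$. In epoch $e<2^H$ it faces a score function $s^e$, with minimizer $b^e$ and regret $r^e$, and moves to

$$a^e=\begin{cases}a^{e^-}&\text{if }r^e(a^{e^-})\le\theta_{\ell(e)},\\ b^e&\text{otherwise.}\end{cases}\tag{4}$$

The rule consults the parent epoch rather than the previous one. Hence $a^e$ depends only on the at most $H$ epochs $e,e^-,(e^-)^-,\dots$.

The rule can return to an older and worse decision. But the decision it discards was adopted at a lower level, where the threshold is higher, and that earlier gain pays for the return. Lemma A.2 shows that the amortized gain is at least $\lambda$ per switch.

### 3.2 The Algorithm

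Fix $\delta>0$ and suppose $n\ge K:=\lceil1/\delta\rceil$. Split the data into blocks $\mathcal B_1,\dots,\mathcal B_K$ whose sizes differ by at most one, so that each has at most $2\delta n$ examples. A *virtual epoch* applies (4) to the blocks in turn. Because this order has no repetitions, each example makes its $e$-th move at a known step, and each epoch checks every example.

Let $z_t$ and $\mathbf a_t=(a_{t,j})_j$ be the state after step $t$, and let $\hat D_t$ estimate $D(z_t;\mathbf a_t)$. With $\mathcal P$ the projection onto the ball of radius $L/\mu$, the updates are

$$y_t=y_{t-1}-\hat D^y_{t-1}/L,\qquad u_t=\mathcal P\big(u_{t-1}-\hat D^u_{t-1}/L\big),\tag{5}$$

$$x_t=x_{t-1}-\delta\,\hat D^x_{t-1}/\|\hat D^x_{t-1}\|\ \text{ if }\|\hat D^x_{t-1}\|>\lambda,\qquad x_t=x_{t-1}\ \text{ otherwise.}\tag{6}$$

We obtain $\hat D_t$ from the estimate at the parent step $t^-$. Let $S_t$ be the union of the blocks updated in steps $t^-+1,\dots,t$. For independent uniform $i\in[m]$, $j\in[n]$ and $j'\in S_t$, put

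$$X_t=D_{ij}(z_t;a_{t^-,j})-D_{ij}(z_{t^-};a_{t^-,j})+\frac{|S_t|}n\Big(D_{ij'}(z_t;a_{t,j'})-D_{ij'}(z_t;a_{t^-,j'})\Big).\tag{7}$$

Given the past, $\mathbb EX_t=D(z_t;\mathbf a_t)-D(z_{t^-};\mathbf a_{t^-})$. By (4), one sample of $X_t$ takes two visits and $O(H)$ calls.

The routine $\mathrm{Mean}$ of Proposition A.8 estimates an expectation to accuracy $\eta=\delta/(H+1)$. Its batch size adapts to the number of decisions that actually changed.

**Algorithm 1: Virtual-Epoch Bilevel Optimization (VE-BO)**

1. **Input:** $x_0$, a pure profile $\mathbf a_0$, and parameters $\delta,\lambda,E,H$.
2. **Warm-up.** Starting from $y=u=0$, apply (5) $C\log(1/\delta)$ times with $(x_0,\mathbf a_0)$ frozen, estimating $D$ afresh by $\mathrm{Mean}$ each time. Call the result $z_0$, and compute $\hat D_0$ in the same way.
3. **Virtual epochs.** For $e=1,\dots,E$ and $k=1,\dots,K$, with $t=(e-1)K+k$:
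   - Define $\mathbf a_t$ from $\mathbf a_{t-1}$ by letting each $j\in\mathcal B_k$ apply (4) with $s^e=s_j(z_{t-1};\cdot)$. Nothing is computed in this line.
   - Compute and store $z_t$ by (5)–(6), and set $\hat D_t=\hat D_{t^-}+\mathrm{Mean}(X_t)$.
   - If $k=K$, $\|\hat D_t^x\|\le2\lambda$, and $\|z_{t'}-z_t\|\le\lambda$ for all $t-K\le t'<t$, go to line 4.
4. **Real epoch.** Visit each example once, in any order, and reconstruct $a_{t,j}$ by (4). Return $(x_t,\mathbf a_t)$.

Apart from the output, the number of stored vectors does not depend on $n$.

## 4 Theoretical Analysis

The first three assumptions are the standard ones, as in [17], imposed uniformly over the decisions.

**Assumption 4.1.** Each $f_i$ has an $L$-Lipschitz gradient, and $\|\nabla_yf_i\|\le L$.

**Assumption 4.2.** Each $g_j(x,y;a)$ is $\mu$-strongly convex in $y$. The map $(x,y)\mapsto\nabla_yg_j(x,y;a)$ is $L$-Lipschitz and has an $L$-Lipschitz Jacobian. The minimum in (2) is attained.

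**Assumption 4.3.** At each $(x,y)$, any two of the vectors $\nabla f_i$ differ by at most $L$. So do any two of the vectors $\nabla_yg_j(x,y;a)$, over all $j$ and $a$.

**Assumption 4.4.** $\|y(x_0,\mathbf a_0)\|\le R$ and $h(x_0,\mathbf a_0)-\inf_{x,w}h(x,w)\le\Delta$.

No convexity or continuity in $a$ is assumed.

**Upper bounds.** The main result is the following.

**Theorem 4.5.** *Suppose that Assumptions 4.1–4.4 hold. Let $\epsilon,\beta\in(0,1/2]$ and $n\ge C\epsilon^{-1}\log(1/\epsilon)$, and choose the parameters as in (8). With probability at least $1-\beta$, Algorithm 1 returns a pure $\epsilon$-stable pair after*

$$n+O\Big(\epsilon^{-3}\log^6\tfrac1\epsilon\,\log\tfrac1{\epsilon\beta}\Big)$$

*visits. The total number of oracle calls is at most $O(\log(1/\epsilon))$ times the number of visits.*

The second term is independent of $n$, $m$, the dimensions and the decision sets. When the decision sets are small, the logarithmic factor on $n$ can also be removed, by shuffling the real epoch.

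**Proposition 4.6.** *In the setting of Theorem 4.5, suppose that the $\mathcal A_j$ are finite and that a call returns the derivatives for all decisions of its example. Then $n+\tilde O(\epsilon^{-3})$ calls give a pure $\epsilon$-stable pair with probability at least $2/3$.*

**Lower bounds.** These hold for all algorithms with a fixed budget of calls, even if mixed outputs are allowed. A randomized algorithm must succeed with probability $2/3$ on every instance, in every dimension.

**Theorem 4.7.** *There are absolute constants $L_0,\epsilon_0>0$ with the following property. Let $n\ge1$ and $\epsilon\le\epsilon_0$. Consider instances with $L=L_0$, $\mu=\Delta=R=1$, $m=1$, no shared variable $x$, and quadratic inner losses. To find an $\epsilon$-stable profile:*

*(a) a randomized algorithm needs $\Omega(\min\{n,\epsilon^{-1}\}\epsilon^{-2})$ calls;*

*(b) a deterministic algorithm needs $\Omega(n\epsilon^{-2})$ calls;*

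*(c) any algorithm needs $n$ calls, and one that receives its examples by independent uniform draws needs $(1-o(1))n\ln n$ draws as $n\to\infty$.*

**Corollary 4.8.** *For $m\le n$, $\epsilon\le\epsilon_0$ and the above values of $L,\mu,\Delta,R$, the randomized complexity of finding an $\epsilon$-stable pair of (1) is*

$$\tilde\Theta\big(n+\min\{n,\epsilon^{-1}\}\,\epsilon^{-2}\big).$$

*The deterministic complexity is $\Theta(n\epsilon^{-2})$. Both upper bounds are attained with pure outputs once $n\ge C/\epsilon$.*

Up to logarithms, the optimal number of epochs is therefore $\epsilon^{-2}$ for $n\le\epsilon^{-1}$. It is $\epsilon^{-3}/n$ for $\epsilon^{-1}\le n\le\epsilon^{-3}$, and one for larger $n$.

## 5 Applications

Throughout this section, $n$ is as large as Theorem 4.5 requires.

### 5.1 Hyper-Data Cleaning

Let $\mathcal A_j=\{0,1\}$ and $g_j(y;a)=a\,\mathcal L_j(y)+\frac\mu2\|y\|^2$. Suppose that each loss $\mathcal L_j$ is convex with bounded derivatives of orders one to three, as in logistic regression with bounded features. One evaluation of $\mathcal L_j$ serves both decisions, so Proposition 4.6 applies.

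It selects a subset of the data using one gradient and one Hessian-vector product per example, plus $\tilde O(\epsilon^{-3})$ calls. By (3), adding or removing any $k\le\epsilon n$ examples and retraining improves the validation loss by $O(\epsilon k/n)$. Label correction is the same problem with one decision per label.

### 5.2 Sums of Minima

Clustering, trimmed losses and latent-variable models lead to $\min_x\frac1n\sum_j\min_ac_j(x;a)$. Suppose that the functions $c_j(\cdot;a)$ are uniformly bounded, Lipschitz and smooth. The usual analysis of SGD gives $\epsilon^{-4}$. Standard variance reduction does not apply, because a sample gradient jumps when its minimizer changes.

Take $y\in\mathbb R$, $f=y$ and $g_j=\frac12y^2-y\,c_j(x;a)$. The virtual epochs alone then find, in $\tilde O(\epsilon^{-3})$ calls, a point $x$ and an implicit profile such that

$$\Big\|\frac1n\sum_j\nabla c_j(x;a_j)\Big\|\le\epsilon,\qquad c_j(x;a_j)\le\min_ac_j(x;a)+\epsilon\quad\text{for all }j.$$

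### 5.3 Aggregative Potential Games

Let player $j$ choose $a_j$ in a compact subset of the unit ball and pay $\langle\nabla f(\bar a),a_j\rangle$. Here $\bar a$ is the mean action, and $f$ is Lipschitz and smooth but need not be convex. Take $g_j=\frac12\|y-a\|^2$.

A deviation moves $\bar a$ by at most $2/n$, so a pure $\epsilon$-stable profile is a pure $(\epsilon+2L/n)$-Nash equilibrium. Theorem 4.5 finds one with $O(\log(1/\epsilon))$ best responses per player and $\tilde O(\epsilon^{-3})$ more in total.

## 6 Conclusion

On large datasets, bilevel problems with one arbitrary decision per example can be solved to example-wise local optimality in one epoch. The oracle complexity is determined up to logarithms for every dataset size.

Some questions remain. Parts (a) and (b) of Theorem 4.7 use large decision sets, so for keep-or-drop decisions we prove only that the term $n$ is necessary. We have not optimized the logarithms or the dependence on $L/\mu$, and we report no experiments.

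## A Proof for Theorems

### A.1 Proof of the Upper Bounds

All points $z$ in this subsection satisfy $\|u\|\le L/\mu$, as does every $z(x,w)$. Scores of mixed decisions are defined by averaging.

**Proposition A.1.** *There is $C_0\ge1$ such that the following hold.*

*(a) $\|z(x,w)-z(x',w')\|\le C_0(\|x-x'\|+\operatorname{dist}(w,w'))$.*

*(b) The functions $D_{ij}(\cdot;a)$, $s_j(\cdot;a)-s_j(\cdot;a')$ and $r_j(\cdot;a)$ are $C_0$-Lipschitz. At a common $z$, any two vectors $D_{ij}(z;a)$ differ by at most $C_0$. In particular, $\|D(z;w)-D(z;w')\|\le C_0\operatorname{dist}(w,w')$.*

*(c) $\nabla_xh(x,w)=D^x(z(x,w);w)$, and this is $C_0$-Lipschitz in $x$. Moreover, with $z=z(x,w)$,*

$$\Big|h(x,w')-h(x,w)-\frac1n\sum_j\big(s_j(z;w'_j)-s_j(z;w_j)\big)\Big|\le C_0\operatorname{dist}(w,w')^2.$$

*Proof.* (a) Let $\rho=\|x-x'\|+\operatorname{dist}(w,w')$, and mark the quantities of the second solution by primes. Strong convexity and Assumption 4.3 give

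$$\mu\|y-y'\|\le\|\nabla_yg(x',y;w')-\nabla_yg(x,y;w)\|\le L\rho.$$

The inner Hessians $A,A'$ at the two solutions therefore differ by $O(\rho)$. The identity $u-u'=A^{-1}(\nabla_yf-\nabla_yf')+A^{-1}(A'-A)u'$ completes the bound.

(b) The claims on $D_{ij}$ follow directly from Assumptions 4.1–4.3 and the bound on $u$. A score difference equals $\langle u,\nabla_yg_j(x,y;a')-\nabla_yg_j(x,y;a)\rangle$, and both factors are bounded and Lipschitz. The regret is a supremum of such differences.

(c) The formula for $\nabla_xh$ follows from the implicit function theorem, and its Lipschitz property from (a) and (b). Along $w^\alpha=(1-\alpha)w+\alpha w'$, the same theorem gives

$$\frac d{d\alpha}h(x,w^\alpha)=\frac1n\sum_j\big(s_j(z^\alpha;w_j')-s_j(z^\alpha;w_j)\big),\qquad z^\alpha=z(x,w^\alpha).$$

By (b), the right side is $O(\operatorname{dist}(w,w'))$-Lipschitz in $z^\alpha$. By (a), $\|z^\alpha-z\|=O(\operatorname{dist}(w,w'))$. Integrate over $\alpha$ and enlarge $C_0$. ∎

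**Lemma A.2 (switching rule).** *For any sequence of score functions, rule (4) satisfies $r^e(a^e)\le2H\lambda$. Moreover, for every $\bar e<2^H$,*

$$\sum_{e=1}^{\bar e}\big(s^e(a^{e-1})-s^e(a^e)\big)\ \ge\ \lambda\cdot\#\{e\le\bar e:\ a^e\ne a^{e-1}\}.$$

*Proof.* The regret bound is immediate from (4).

Call $e$ an *override* if the second case of (4) applies. Let $\operatorname{Anc}(e)$ consist of the positive integers among $e,e^-,(e^-)^-,\dots$. Define

$$\Psi(e)=\sum_{k\in\operatorname{Anc}(e),\ k\text{ an override}}(\theta_{\ell(k)}-\lambda).$$

Then $\Psi\ge0$ and $\Psi(0)=0$. It therefore suffices to prove that

$$s^e(a^{e-1})-s^e(a^e)\ \ge\ \lambda\,\mathbf 1[a^e\ne a^{e-1}]+\Psi(e)-\Psi(e-1).$$

Let $\ell=\ell(e)$. Since $e-1=e^-+(2^\ell-1)$, the set $\operatorname{Anc}(e-1)$ is the disjoint union of $\operatorname{Anc}(e^-)$ and a set $Q$ with one element at each level $0,\dots,\ell-1$. Also, $\operatorname{Anc}(e)=\operatorname{Anc}(e^-)\cup\{e\}$.

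*Case 1: $Q$ contains no override.* Then $a^{e-1}=a^{e^-}$ and $\Psi(e-1)=\Psi(e^-)$.

- If $e$ is not an override, both sides vanish.
- If $e$ is an override, the left side exceeds $\theta_\ell$ and the right side equals $\theta_\ell$.

*Case 2: $Q$ contains an override.* Its level is less than $\ell$, so $\Psi(e-1)\ge\Psi(e^-)+\theta_\ell+\lambda$.

- If $e$ is not an override, the left side is at least $-r^e(a^e)\ge-\theta_\ell$ and the right side is at most $-\theta_\ell$.
- If $e$ is an override, the left side is nonnegative and the right side is at most $-\lambda$. ∎

Put $z_t^*=z(x_t,\mathbf a_t)$, and define the *movement* in step $t$ by

$$V_t=\|x_t-x_{t-1}\|+\operatorname{dist}(\mathbf a_t,\mathbf a_{t-1})\le3\delta.$$

Call a run *good* if every use of $\mathrm{Mean}$ satisfies both conclusions of Proposition A.8. We will have $EK<2^H$. Each $\hat D_t$ is then a sum of at most $H+1$ outputs of $\mathrm{Mean}$, so on a good run

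$$\|\hat D_t-D(z_t;\mathbf a_t)\|\le\delta.$$

**Lemma A.3 (tracking).** *On a good run, $\|z_t-z_t^*\|\le C_1\delta$ for all $t\ge0$, where $C_1$ does not depend on $\lambda$.*

*Proof.* Let $Y_t=\|y_t-y^*_t\|$, $U_t=\|u_t-u_t^*\|$ and $q=1-\mu/L$. An exact gradient step in $y$ contracts by the factor $q$. So does an exact projected step in $u$ when $y=y^*$. By Proposition A.1(a) and (b),

$$Y_t\le qY_{t-1}+\delta/L+3C_0\delta,\qquad U_t\le qU_{t-1}+(C_0Y_{t-1}+\delta)/L+3C_0\delta.$$

The same inequalities hold during the warm-up, which starts with $Y\le R$ and $U\le L/\mu$. After $k$ steps in total, $Y+U\le C(k+1)q^{k-1}+C\delta$. This is $O(\delta)$ for all $k\ge C\log(1/\delta)$. ∎

We now fix the parameters. Let $C_2=C_0(C_1+C_0+2)$ and, for a small constant $c$, set

$$\delta=\frac{c\,\epsilon}{\log(1/\epsilon)},\qquad\lambda=2C_2\delta,\qquad E=\Big\lfloor\frac{2\Delta}{\lambda\delta}\Big\rfloor+1,\qquad H=\lfloor\log_2(EK)\rfloor+1.\tag{8}$$

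The algorithm uses $\mathrm{Mean}$ at most $N_0=O(\delta^{-3})$ times. Give it the confidence parameter $\Lambda=\log(4N_0/\beta)$. Applying Proposition A.8 conditionally on the past and taking a union bound, the run is good with probability at least $1-\beta$.

**Lemma A.4 (total movement).** *On a good run, $\sum_tV_t\le2\Delta/\lambda$.*

*Proof.* Split step $t$ into the change of $x$, followed by the change of profile. The estimate $\hat D^x_{t-1}$ is within $(1+C_0C_1)\delta$ of $\nabla_xh(x_{t-1},\mathbf a_{t-1})$. By (6) and smoothness,

$$h(x_t,\mathbf a_{t-1})-h(x_{t-1},\mathbf a_{t-1})\le-(\lambda-C_2\delta)\|x_t-x_{t-1}\|.$$

Next, $\|z_{t-1}-z(x_t,\mathbf a_{t-1})\|\le(C_1+C_0)\delta$ and $\operatorname{dist}(\mathbf a_t,\mathbf a_{t-1})\le2\delta$. Proposition A.1(b) and (c) give

$$h(x_t,\mathbf a_t)-h(x_t,\mathbf a_{t-1})\le\frac1n\sum_j\big(s_j(z_{t-1};a_{t,j})-s_j(z_{t-1};a_{t-1,j})\big)+C_2\delta\operatorname{dist}(\mathbf a_t,\mathbf a_{t-1}).$$

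Sum over $t$ and apply Lemma A.2 to each example. The score terms add up to at most $-\lambda\sum_t\operatorname{dist}(\mathbf a_t,\mathbf a_{t-1})$. Since $C_2\delta=\lambda/2$, the objective decreases by at least $\frac\lambda2\sum_tV_t$. It cannot decrease by more than $\Delta$. ∎

**Proof of Theorem 4.5.** Consider a good run.

*Termination.* Suppose that the epoch ending at step $t$ has total movement less than $\delta$. For $t-K\le t'<t$, Lemma A.3 gives

$$\|z_{t'}-z_t\|\le(2C_1+C_0)\delta\le\lambda.$$

The variable $x$ did not move in step $t$, so $\|\hat D^x_{t-1}\|\le\lambda$. Also,

$$\|\hat D_t-\hat D_{t-1}\|\le2\delta+C_0(2C_1+C_0)\delta+C_0\delta\le\lambda.$$

Hence the stopping test succeeds. Every epoch that fails the test thus has movement at least $\delta$. By Lemma A.4, the test succeeds within $E$ epochs.

*Stability.* Let $t$ be the stopping step. Each example last applied (4) at some $z_{t'}$ with $t-K\le t'<t$, and the test gives $\|z_{t'}-z_t^*\|\le\lambda+C_1\delta$. By Lemma A.2,

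$$r_j(z_t^*;a_{t,j})\le2H\lambda+C_0(\lambda+C_1\delta)\quad\text{for every }j.$$

Moreover, $\|\nabla_xh(x_t,\mathbf a_t)\|\le2\lambda+(1+C_0C_1)\delta$. Both bounds are $O(\delta\log(1/\delta))$, which is at most $\epsilon$ for small $c$.

*Cost.* By Proposition A.1(b), two independent samples of (7) always differ by at most

$$B_t=2C_0\min\{1,\|z_t-z_{t^-}\|\}+2C_0|S_t|/n.$$

The algorithm knows this number and passes it to $\mathrm{Mean}$. In the warm-up it passes $C_0$. The expected distance between two samples satisfies

$$\nu_t\le2\,\mathbb E\|X_t\|\le2C_0\big(\|z_t-z_{t^-}\|+\operatorname{dist}(\mathbf a_t,\mathbf a_{t^-})\big).$$

Let $k_t=t-t^-$ and $P_t=\sum_{t^-<t'\le t}V_{t'}\le3k_t\delta$. Lemma A.3 gives $\|z_t-z_{t^-}\|\le2C_1\delta+C_0P_t$. Therefore

$$B_t\le C\min\{1,k_t\delta\},\qquad\nu_t\le C(\delta+P_t).$$

By Proposition A.8, the number of samples in step $t$ is at most

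$$3+C\Lambda H^2\delta^{-2}\min\{1,k_t\delta\}(\delta+P_t)=O\big(\Lambda H^2(k_t+P_t/\delta^2)\big).$$

For steps $t$ of the same level, the intervals $(t^-,t]$ are disjoint. Summing over the $H$ levels and using Lemma A.4 gives

$$O\Big(\Lambda H^3\Big(EK+\frac{\Delta}{\lambda\delta^2}\Big)\Big)=O(\Lambda H^3\delta^{-3})$$

samples. The warm-up takes $O(\Lambda H^3\delta^{-2})$ samples. Each sample takes at most two visits and $O(H)$ calls. The real epoch takes $n$ visits of $O(H)$ calls each. Substituting (8) proves the theorem. ∎

**Proof of Proposition 4.6.** If $n<\delta^{-2}$, the real epoch already costs $\tilde O(\epsilon^{-2})$ calls, so assume that $n\ge\delta^{-2}$.

Run lines 1–3 with $\beta=0.1$, obtaining $z=(x,y,u)$ and an implicit profile $\mathbf a^\circ$. The preceding proof gives $r_j(z;a_j^\circ)\le\bar\theta:=(2H+C_0)\lambda$ for all $j$. It also gives $\|D(z;\mathbf a^\circ)\|=O(\delta)$, since $D^y$ and $D^u$ vanish at $z(x,\mathbf a^\circ)$.

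Put $\psi_j(a)=D_{1j}(z;a)$. With $\tilde O(\epsilon^{-2})$ calls and with probability at least $0.9$, $\mathrm{Mean}$ gives an estimate $\hat\psi$ of $\frac1n\sum_j\psi_j(a_j^\circ)$ that is accurate to within $\delta$. Condition on these successes.

Visit the examples in a uniformly random order, starting from $\Sigma_0=0$. When example $j$ arrives in position $k+1$, choose $a_j$ to minimize $\langle\Sigma_k,\psi_j(a)\rangle$ subject to $r_j(z;a)\le\bar\theta$. Then set $\Sigma_{k+1}=\Sigma_k+\psi_j(a_j)-\hat\psi$. This takes one call.

The decision $a_j^\circ$ is feasible in this minimization. The mean of $\psi_j(a_j^\circ)$ over the $n-k$ remaining examples differs from the overall mean by at most $C_0/\sqrt{n-k}$ in root mean square. Thus $\rho_k=(\mathbb E\|\Sigma_k\|^2)^{1/2}$ satisfies

$$\rho_{k+1}^2\le\rho_k^2+2\rho_k\big(\delta+C_0/\sqrt{n-k}\big)+4C_0^2.$$

For $\rho=\max_k\rho_k$, summation gives $\rho^2\le2\rho(n\delta+2C_0\sqrt n)+4C_0^2n$. Hence $\rho\le2n\delta+6C_0\sqrt n=O(n\delta)$.

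By Markov's inequality, with probability at least $0.9$,

$$\|D(z;\mathbf a)\|\le\|D(z;\mathbf a^\circ)\|+\delta+\|\Sigma_n\|/n=O(\delta).$$

Strong convexity then gives $\|y-y(x,\mathbf a)\|=O(\delta)$, and in turn $\|u-u(x,\mathbf a)\|=O(\delta)$. So $(x,\mathbf a)$ is $O(H\delta)$-stable, and it remains to decrease $c$. ∎

### A.2 Proof of the Lower Bounds

The hard instance is a chain of $T=\Theta(\epsilon^{-2})$ links. Passing link $t$ requires a decision, called key $t$, which only a small fraction of the examples can make.

Put $\tau=8\epsilon$ and $T=\lfloor(25\tau)^{-2}\rfloor$. Let $\Gamma(r)$ equal $0$ for $r\le1$, $\sin^2(\frac\pi2(r-1))$ for $1\le r\le2$, and $1$ for $r\ge2$. Then $(\Gamma')^2=\pi^2\Gamma(1-\Gamma)$. Define

$$\chi(r)=\int_r^\infty\Gamma(-s)\,ds,\qquad\phi(r)=\int_r^\infty\big(1-\Gamma(|s|-2)\big)\,ds.$$

Both functions are nonnegative and nonincreasing. We have $\chi=0$ on $[-1,\infty)$ and $\chi'=-1$ on $(-\infty,-2]$. We also have $\phi\le7$, $\phi'=-1$ on $[-3,3]$, and $\phi=0$ on $[4,\infty)$.

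For $\xi,\zeta,\omega\in\mathbb R^T$, let $\gamma_t=\Gamma(\xi_t)$ and $G_t=(1-\gamma_t)\prod_{s<t}\gamma_s$. Thus $G_t$ is the probability that $t$ is the first failure among independent trials with success probabilities $\gamma_s$. Set

$$F(\xi,\zeta,\omega)=\sum_{t=1}^T\big[\chi(\xi_t)-100\gamma_t+\Gamma(\omega_t)\phi(\xi_t)\big]+14W,\qquad W=\sum_{t=1}^TG_t\,\phi(\zeta_t).$$

The function $W$ is multilinear in $\gamma$ and takes values in $[0,7]$, so $|\partial W/\partial\gamma_t|\le7$. It follows that

$$-\partial_{\xi_t}F\ \ge\ |\chi'(\xi_t)|+\Gamma'(\xi_t)+\Gamma(\omega_t)|\phi'(\xi_t)|,\qquad\partial_{\xi_t}F=0\ \text{ if }\xi_t\ge4.\tag{9}$$

Take orthonormal vectors $v_0,\dots,v_T\in\mathbb R^{d_0}$ and sets $J_1,\dots,J_T\subseteq[n]$ with $|J_t|\ge2\tau n$. For $y=(y^1,y^2,y^3)\in\mathbb R^{3d_0}$, let $\tilde y=(1-\Gamma(\|y\|/2))\,y$. Define $f(y)=\tau^2F(\xi,\zeta,\omega)$, where

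$$\xi_t=\langle v_t,\tilde y^1\rangle/\tau,\qquad\zeta_t=\langle v_{t-1},\tilde y^2\rangle/\tau,\qquad\omega_t=\langle v_t,\tilde y^3\rangle/\tau.$$

*Key $t$* is the vector $(v_{t-1},v_t)$. With $\mathbb B_k$ the unit ball of $\mathbb R^k$, put

$$\mathcal A_j=\mathbb B_{d_0}\times\Big(\tfrac\tau2\mathbb B_{2d_0}\cup\{\text{key }t:\ j\in J_t\}\Big),\qquad g_j(y;a)=\tfrac12\|y-a\|^2,\qquad\mathbf a_0=0.$$

Then $y(w)$ is the mean decision. Its norm is at most $\sqrt3$, so $\tilde y=y$ near it. Also $u=\nabla f(y)$, and the score is $\langle u,a\rangle$ up to a term independent of $a$. The oracle breaks ties in favor of the small ball and then of the lowest key. It returns the center of a ball when the corresponding part of $u$ vanishes.

**Lemma A.5.** *This instance satisfies Assumptions 4.1–4.4 with $\mu=\Delta=R=1$ and an absolute constant $L_0$.*

*Proof.* The conditions on $g_j$ are clear. Since $F(0)=49$ and $F\ge-100T$, the initial gap is at most $149\tau^2T<1$.

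The function $F$ is $C^1$ and piecewise $C^2$, with bounded partial derivatives. Hence $\tau\|\nabla F\|=O(\tau\sqrt T)=O(1)$. Its Hessian entries that involve a single index $t$ form a block-diagonal matrix with bounded $3\times3$ blocks.

All other entries come from $W$. For $s<t$, put $Q_{st}=\prod_{r<t,\,r\ne s}\gamma_r$. The nonzero entries satisfy

$$|\partial_{\xi_s}\partial_{\xi_t}W|\le7\,\Gamma'(\xi_s)\Gamma'(\xi_t)Q_{st},\qquad|\partial_{\xi_s}\partial_{\zeta_t}W|\le\Gamma'(\xi_s)(1-\gamma_t)Q_{st}.$$

Their squares are at most a constant times $(1-\gamma_s)(1-\gamma_t)Q_{st}$. This is the probability that the first two failures are $s$ and $t$, so it sums to at most one. These entries therefore have bounded Frobenius norm, and $\nabla F$ is Lipschitz with an absolute constant.

Finally, the map $y\mapsto\tilde y$ has a bounded and Lipschitz Jacobian, with absolute constants. The chain rule completes the proof. ∎

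**Lemma A.6.** *If $w$ is $\epsilon$-stable, then $\xi_T>1$ at $y(w)$.*

*Proof.* Each $\mathcal A_j$ is a product, so a regret is the sum of two nonnegative parts. Averaging the first part over all examples and decisions gives $\langle u^1,y^1\rangle+\|u^1\|\le\epsilon$. Here $\|u^1\|=\tau\|\nabla_\xi F\|$. By (9),

$$\langle u^1,y^1\rangle=\tau^2\sum_t\xi_t\,\partial_{\xi_t}F\ge-4\tau\sqrt T\,\|u^1\|\ge-\|u^1\|/2.$$

Hence $\|\nabla_\xi F\|\le1/4$. Using (9) again, $\pi^2\sum_s\gamma_s(1-\gamma_s)\le1/16$, and so

$$\sum_s\min\{\gamma_s,1-\gamma_s\}<0.02.$$

Suppose that $\xi_T\le1$, and let $t$ be the first index with $\gamma_t\le1/2$. Then $G_t\ge0.98$, and $G_s\le0.02$ for $s\ne t$. We have $\xi_t\le3/2$, and (9) forces $\xi_t>-2$. Thus $\phi'(\xi_t)=-1$, and (9) gives $\Gamma(\omega_t)\le1/4$. In particular, $\omega_t<3/2$.

Let $\kappa$ be the total weight on key $t$, divided by $n$. Both $\zeta_t$ and $\omega_t$ lie within $1/2$ of $\kappa/\tau$. Therefore $\kappa<2\tau$ and $\zeta_t\in[-\frac12,\frac52]$. Since $|J_t|\ge2\tau n$, some $j\in J_t$ has a decision in its support that does not use key $t$.

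Key $s$ contributes $\tau\big(14G_s\phi'(\zeta_s)+\Gamma'(\omega_s)\phi(\xi_s)\big)$ to the score, and $0\le\Gamma'(\omega_s)\phi(\xi_s)\le7\pi/2<11$. We compare the three kinds of choice.

- Key $t$ contributes at most $-2.7\tau$.
- Any other key contributes at least $-0.3\tau$.
- A point of the small ball contributes at least $-\frac\tau2\cdot\tau(14+11\sqrt T)\ge-\tau/2$.

The decision just found thus has regret at least $2\tau>\epsilon$, a contradiction. ∎

We next describe a *reference game* with stages $t=1,\dots,T$. In stage $t$, calls are answered as if $v_t,\dots,v_T$ were zero in $f$ and keys $t,\dots,T$ were absent. The exception is the last call of the stage, for which key $t$ is restored.

The *query vectors* of a call are the three blocks of $y$ for a validation call, and the three blocks of $u$ for a training call. The vector $y^1(w)$ of the output counts as a query vector of the stage in which the algorithm stops.

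**Lemma A.7.** *Suppose that in each stage $t$, no call except the last names an example of $J_t$, and every query vector $q$ satisfies*

$$|\langle v_s,q\rangle|\le\tau\|q\|/8\quad\text{for all }s\ge t.\tag{10}$$

*Then the reference answers are the true answers. If the algorithm stops before stage $T$ ends, its output is not $\epsilon$-stable.*

*Proof.* For a validation call, $\|\tilde y\|\le4$ gives $|\xi_s|,|\omega_s|\le1/2$ for $s\ge t$. Near such a point, $F$ does not depend on these coordinates. It does not depend on $\zeta_s$ for $s>t$ either, because $\gamma_t=0$. So the two gradients agree.

For a training call, (10) shows that each key $s>t$ contributes at least $-\frac\tau2\|(u^2,u^3)\|$ to the score. The small ball attains this value, so such a key is not returned. Key $t$ is available only to examples of $J_t$. The derivatives of $g_j$ are determined by the query and the known decisions.

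Finally, (10) gives $\xi_T\le1/8$ at the output, and Lemma A.6 applies. ∎

**Proof of Theorem 4.7.** (a) Split $[n]$ into $M=\min\{n,\lfloor1/(4\tau)\rfloor\}$ groups of nearly equal size. Each has at least $n/(2M)\ge2\tau n$ examples. Choose the $J_t$ independently and uniformly among the groups, and choose $v_0,\dots,v_T$ as an independent uniformly random orthonormal family. End stage $t$ at the first call to an example of $J_t$.

Consider an algorithm with $N\le TM/8$ calls in the reference game. The event that a given query belongs to stage $t$, and its query vectors on that event, are determined by the algorithm's random seed, the sets $J_s$, and $v_0,\dots,v_{t-1}$. Given these, each $v_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d_0-T$. By Chebyshev's inequality, it violates (10) with probability at most $64/(\tau^2(d_0-T))$. For large $d_0$, a union bound shows that (10) holds throughout with probability at least $0.9$.

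Now condition on the seed, all the $v_s$, and $J_1,\dots,J_{t-1}$. The examples named in stage $t$ then follow a fixed sequence until one of them lies in $J_t$. So the stage ends within $M/2$ calls with probability at most $1/2$. If all stages end within $N$ calls, at least $3T/4$ of them are this short. By the Azuma–Hoeffding inequality, this has probability at most $e^{-T/8}$.

By Lemma A.7, the algorithm succeeds with probability at most $0.1+e^{-T/8}<2/3$. Finally, $TM=\Omega(\min\{n,\epsilon^{-1}\}\epsilon^{-2})$.

(b) Let each stage last $\lceil n/2\rceil$ calls. Let $J_t$ consist of the examples not named in stage $t$ before its last call. Then $|J_t|\ge n/2\ge2\tau n$. When the last call arrives, choose $v_t$ orthogonal to $v_0,\dots,v_{t-1}$ and to all query vectors so far, which is possible for large $d_0$.

Suppose that the algorithm stops after fewer than $T\lceil n/2\rceil$ calls. Define the remaining $J_t$ as the examples not named in their stages, and choose the remaining $v_t$ orthogonal to all query vectors, including the output. Lemma A.7 shows that the algorithm fails on the resulting instance.

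(c) Take $f(y)=y$ and $g_j(y;a)=\frac12y^2-a\sigma_jy$, with $a\in\{0,1\}$ and independent uniform signs $\sigma_j$. For $\epsilon<1$, the only stable profile is $a_j=\mathbf 1[\sigma_j=-1]$. Given a transcript that misses $k$ examples, the output is correct with probability at most $2^{-k}$. So $n-1$ calls do not suffice.

For fixed $\alpha>0$, the number of examples missed by $(1-\alpha)n\ln n$ independent draws tends to infinity in probability, by the coupon collector theorem. This proves the second claim. ∎

**Proof of Corollary 4.8.** By Theorems 4.5 and 4.7, it suffices to give a deterministic algorithm with $O((n+m)\epsilon^{-2})$ calls. This also covers the range $n<C\epsilon^{-1}\log(1/\epsilon)$ excluded from Theorem 4.5.

Take $\delta=c\epsilon$ and $\lambda=2C_2\delta$. If $n<1/\delta$, replace every example by $\lceil1/(\delta n)\rceil$ copies. A pure profile of the copies is a mixed profile of the original examples, and one call serves all copies of an example. So we may assume that $n\ge1/\delta$.

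Run the warm-up and the updates (5)–(6) with exact directions, using one pass per step. In step $t$, switch the examples with $r_j(z_{t-1};a_{t-1,j})>\lambda$ to their best responses, but switch at most $\lceil\delta n\rceil$ of them. Each switch gains at least $\lambda$ in score, so the proofs of Lemmas A.3 and A.4 apply.

Hence some step $t=O(\delta^{-2})$ has $V_t<\delta$, and we stop there. In that step $x$ did not move, and every example with regret above $\lambda$ was switched. Since $\|z_{t-1}-z_t^*\|=O(\delta)$, the pair $(x_t,\mathbf a_t)$ is $O(\delta)$-stable by Proposition A.1. ∎

### A.3 Mean Estimation

We use Bernstein's inequality in Hilbert space, which follows from [22, Theorem 3.4]. If $Z_1,\dots,Z_k$ are independent and centered, with $\|Z_i\|\le B$ and $\mathbb E\|Z_i\|^2\le\sigma^2$, then

$$\Pr\Big(\Big\|\frac1k\sum_iZ_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{kr^2}{2(\sigma^2+Br/3)}\Big).$$

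**Proposition A.8.** *Let $X,X'$ be independent copies of a random vector with $\|X-X'\|\le B$, and let $\nu=\mathbb E\|X-X'\|$. There is a routine $\mathrm{Mean}$, which is given $B,\eta,\Lambda>0$ but not $\nu$, with the following property. With probability at least $1-4e^{-\Lambda}$, it estimates $\mathbb EX$ to within $\eta$ and uses at most $3+24\Lambda B(\eta+\nu)/\eta^2$ samples.*

*Proof.* Draw $\lceil10\Lambda B/\eta\rceil$ pairs, and let $\hat\nu$ be the average of their distances. Each distance lies in $[0,B]$ and has variance at most $B\nu$. By Bernstein's inequality, $|\hat\nu-\nu|\le(\nu+\eta)/2$ except with probability $2e^{-\Lambda}$. On this event, $\bar\nu=2\hat\nu+\eta$ satisfies $\max\{\nu,\eta\}\le\bar\nu\le3\nu+2\eta$.

Return the average of $\lceil2\Lambda B\bar\nu/\eta^2\rceil$ fresh samples. We have $\|X-\mathbb EX\|\le B$ and $\mathbb E\|X-\mathbb EX\|^2\le B\nu/2$. So the error exceeds $\eta$ with probability at most $2e^{-\Lambda}$. Adding the two sample counts gives the stated bound. ∎

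## B Comparison with Other Methods

**Euclidean guarantees.** In data cleaning with real weights $w\in[0,1]^n$, each partial derivative of $h$ is $O(1/n)$. The condition $\|\nabla h\|\le\epsilon$ is therefore vacuous for large $n$.

In the rescaled variable $w/\sqrt n$, the function $h$ has $O(1)$ smoothness, and its gradient norm is the root mean square of the score differences. Gradient descent then takes order $\epsilon^{-2}$ epochs. In this variable, the smoothness and noise constants of a single example grow like $\sqrt n$, which cancels the savings in the bounds of [8, 9, 17]. An $\epsilon$-stable profile bounds the descent slope available to each example, so it also meets the projected root-mean-square criterion.

**Frank–Wolfe guarantees.** The Frank–Wolfe gap of a profile, which is the analogue of the criterion in [1], is its mean regret. A gap of $\epsilon$ allows half of the examples to have regret $2\epsilon$.

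One could correct all examples whose regret exceeds $\epsilon$. This is guaranteed to preserve the other scores up to $O(\epsilon)$ only if those examples form an $O(\epsilon)$ fraction of the data. Markov's inequality then calls for a gap of $\epsilon^2$, which turns an $\epsilon^{-3}$ rate into $\epsilon^{-6}$. Lemma A.2 avoids this loss: it bounds the total movement by $\tilde O(1/\epsilon)$, and the estimator (7) pays $\tilde O(\epsilon^{-2})$ per unit of movement.
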